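# Bayes Efficiency From One Continuous Quasi-Likelihood in Every Identifiable Circular Location Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider any identifiable location family with a known density on the circle or on $\mathbb R^d$. We show that every consistent, equivariant, permutation-symmetric sequence of estimators is reproduced by one M-estimator, to any prescribed accuracy and with probability tending to one. Its contrast is bounded, uniformly continuous, and the same for all sample sizes. On the circle, every such family therefore has a positive continuous working density whose maximum quasi-likelihood estimator is asymptotically minimax for squared error, with the exact constant, whatever singularities the true density has. Continuity cannot be strengthened to any fixed modulus of continuity. Indeed, there are circular families in which the posterior concentrates at an arbitrarily fast prescribed rate, while every Hölder quasi-likelihood is no faster than $n^{-1/2}/\log n$ along a subsequence.

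## 1 Introduction

In a regular location model it makes no first-order difference whether one maximizes the likelihood or integrates it. In non-regular models it does. When the density has jumps or cusps, Bayes estimators remain asymptotically efficient and maximum likelihood generally does not. When it has a pole, the likelihood has no finite maximum. See Chapters V and VI of Ibragimov and Has'minskii (1981), and Hirano and Porter (2003).

Nordman, Vardeman, and Bingham (2009) drew attention to circular models with a pole, in which Bayes methods converge at rate $n^{-p}$ with $p>1$ arbitrary. Having seen Bayes methods outperform a smooth quasi-likelihood, they suggested that exploiting singularities is a virtue of the Bayes approach, and left open how far the phenomenon extends.

Here we ask whether that advantage is intrinsic. Is there a location family in which maximizing a fixed quasi-likelihood, however well chosen, cannot match Bayes? For identifiable circular families and continuous quasi-likelihoods the answer is no, even at the level of constants (Corollary 1). The reason is that M-estimators with continuous contrasts can imitate *every* consistent, equivariant, symmetric estimator, provided the contrast is tailored to that estimator and to the density (Theorem 1). Once any modulus of continuity is imposed, the answer becomes yes (Theorem 2).

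Earlier repairs of maximum likelihood give up the form of a fixed sum over observations. They use spacings (Cheng and Amin, 1983), pairwise robust tests (Baraud, Birgé, and Sart, 2017), or smoothing that changes with $n$ (Gupta, Lee, Price, and Valiant, 2022). Compton and Valiant (2025) give a recent account of attainable rates. We know of no earlier result that provides an efficient, or even rate-optimal, M-estimator for an arbitrary circular density. Exact representation as a maximum likelihood estimator is known to be rigid: for the sample mean it essentially forces a normal working density (Teicher, 1961). Theorem 1 shows that asymptotic representation is not rigid at all.

The proof borrows three familiar ideas. These are the kernel embedding of measures in a Hilbert space (see Sriperumbudur et al., 2010), the convexity of $\|x\|^2-\operatorname{dist}(x,K)^2$ (Asplund, 1969), and the folklore device of storing information in the digits of a real number. The sets used for that storage are reminiscent of Haight's (1973) sets with many differences and few sums.

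## 2 Location Families, Contrasts, and the One-Sample Problem

Let $\mathbb G$ be the circle $\mathbb T=\mathbb R/\mathbb Z$ or $\mathbb R^d$, and let $|x|$ be the distance from $x$ to $0$. The observations $X_1,X_2,\dots$ are iid with Lebesgue density $f(x-\mu)$. The family is *identifiable* if distinct values of $\mu$ give distinct laws. The examples of Nordman et al. are, after rescaling the circle,

$$f_\alpha(x)\propto|x|^{-\alpha},\qquad 0<\alpha<1,\qquad p=1/(1-\alpha).$$

An estimator $T_n$ is *symmetric* if it ignores the order of the data, and *equivariant* if adding $t$ to all the data adds $t$ to it. Estimators are Borel, and need only be defined on a Borel set of probability one that is invariant under these operations. Unless a prior is mentioned we take $\mu=0$, which loses nothing. We write $P$ for the law of $X_1$ and $P_n$ for the empirical measure.

A *contrast* is a bounded, uniformly continuous function $m:\mathbb G\to\mathbb R$, with supremum norm $\|m\|$. Put

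$$[m]_n(t)=\frac1n\sum_{i=1}^n m(X_i-t),\qquad [m]_\infty(t)=\mathbb E\,m(X_1-t).$$

An *M-estimator* is a global maximizer of $[m]_n$. On the circle this is the maximum quasi-likelihood estimator for the positive continuous working density proportional to $e^m$. Call $m$ *centered* if

$$\sup_{|t|\ge\eta}[m]_\infty(t)<[m]_\infty(0)\quad\text{for every }\eta>0.$$

For example, the von Mises contrast $\cos 2\pi x$ is centered for $f_\alpha$.

Centered contrasts exist in every identifiable family. Let $\kappa(x)=e^{-|x|^2}$ on $\mathbb R^d$, and let $\kappa$ be the periodized Gaussian on $\mathbb T$. Its Fourier transform is positive, so

$$\langle\nu,\nu'\rangle=\iint\kappa(x-y)\,d\nu(x)\,d\nu'(y)$$

is a translation-invariant inner product on finite signed measures, with norm $\|\cdot\|_*$. Write $\nu^t$ for the image of $\nu$ under $x\mapsto x-t$. The contrast $m(x)=\langle\delta_x,P\rangle$ has

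$$[m]_\infty(t)=\|P\|_*^2-\tfrac12\|P^t-P\|_*^2.$$

This is continuous, is uniquely maximized at $0$, and on $\mathbb R^d$ vanishes at infinity. So $m$ is centered.

We will also maximize over auxiliary parameters. A *class* is a nonempty, uniformly bounded, uniformly equicontinuous set $\mathcal A$ of contrasts. For $n\le\infty$ put

$$[\mathcal A]_n(t)=\sup_{a\in\mathcal A}[a]_n(t),\qquad \|\mathcal A\|=\sup_{a\in\mathcal A}\|a\|.$$

Adding two classes elementwise adds their criteria, and taking their union takes the maximum. For every class and every $\zeta>0$ there are $C,c>0$ with

$$\Pr\Big(\sup_{a\in\mathcal A,\ t\in\mathbb G}\big|[a]_n(t)-[a]_\infty(t)\big|>\zeta\Big)\le Ce^{-cn}.\tag{1}$$

To see this, apply the Arzelà–Ascoli theorem to the translates of members of $\mathcal A$ on a compact set of probability near one, and then use Hoeffding's inequality. Equicontinuity also makes all suprema below measurable.

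## 3 One Continuous Contrast Can Match Bayes

By (1), the set of maximizers for a centered contrast is consistent. It is also symmetric and equivariant. Our main result says that asymptotically there are no other constraints. The choice $q_n=1$ below corresponds to ordinary consistency, and smaller $q_n$ will let us control risks.

**Theorem 1** *Let $f$ be a density on $\mathbb G$ and $m_0$ a centered contrast. Let $q_n\in(0,1]$ satisfy $n^{-1}\log q_n\to0$. Suppose that $T_n$ is symmetric and equivariant, and that*

$$\Pr(|T_n-\mu|>\eta)=o(q_n)\quad\text{for every }\eta>0.$$

*Then for any $\epsilon>0$ and any positive numbers $\epsilon_n$ there is a contrast $m$, not depending on $n$ or $\mu$, with $\|m-m_0\|\le\epsilon$ and the following property. With probability $1-o(q_n)$, uniformly in $\mu$, the criterion $[m]_n$ attains its maximum and every maximizer lies within $\epsilon_n$ of $T_n$.*

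We may assume $\epsilon\le1$ and $\epsilon_n\le1/4$. For a bounded continuous function $F$ on $\mathbb G$, define at sample size $n$

$$\operatorname{gap}F=\sup_tF(t)-\sup_{|t-T_n|\ge\epsilon_n}F(t)\ \ge0.$$

It suffices to arrange that $\Pr(\operatorname{gap}[m]_n=0)=o(q_n)$. Exponentially small probabilities are $o(q_n)$.

The proof uses three lemmas. The first solves the problem when an auxiliary parameter is allowed. The second gives a criterion that responds to the sample size but not to $t$. The third hides an auxiliary parameter in remote digits of $t$, though only for finitely many sample sizes.

**Lemma 1** *There is a class $\mathcal S$ such that, with probability $1-o(q_n)$, $[\mathcal S]_n$ is maximized at $T_n$ and has positive gap.*

**Proof.** The functions $x\mapsto\langle\delta_x,\nu\rangle$, with $\nu$ a probability measure, form a class. So (1) shows that $\Pr(\|P_n-P\|_*>\zeta)$ is exponentially small for each $\zeta>0$. Also

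$$\|P_n^{T_n}-P\|_*\le\|P_n-P\|_*+\|P^{T_n}-P\|_*.$$

Hence, for some sufficiently slow $\zeta_n\to0$, the left side is at most $\zeta_n$ with probability $1-o(q_n)$.

Consider the $n$-tuples that have distinct entries, have $T_n=0$, and have empirical measure within $\zeta_n$ of $P$. By inner regularity, some compact set $E_n$ of these tuples contains $(X_i-T_n)_{i\le n}$ with probability $1-o(q_n)$. Let $K$ consist of $P$ and the empirical measures of all tuples in all the $E_n$. Since $\zeta_n\to0$, $K$ is compact for $\|\cdot\|_*$. Set

$$\mathcal S=\{x\mapsto2\langle\delta_x,\nu\rangle-\|\nu\|_*^2:\ \nu\in K\}.$$

Then

$$[\mathcal S]_n(t)=\|P_n\|_*^2-\operatorname{dist}(P_n^t,K)^2.$$

On the event above, the distance vanishes at $t=T_n$. Conversely, if it vanishes at $t$, then $P_n^t$ is a member of $K$ with exactly $n$ atoms. It therefore comes from $E_n$, and symmetry and equivariance give $T_n-t=0$.

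The distance is continuous in $t$. On $\mathbb R^d$, compactness gives $\sup_{\nu\in K}\langle P_n^t,\nu\rangle\to0$ as $|t|\to\infty$, so the distance also stays away from zero at infinity. The gap is thus positive. ■

**Lemma 2** *For every $N$ there is a class $\mathcal C$ of functions with values in $[0,1]$ such that $[\mathcal C]_n(t)$ never depends on $t$, equals $1$ for $n\le N$, and satisfies $[\mathcal C]_\infty\le0.001$.*

**Proof.** Take all functions $x\mapsto\max_{j\le N}(1-|x-y_j|/w)_+$ with $y_1,\dots,y_N\in\mathbb G$. This class is translation invariant, and the $y_j$ can be placed at the points $X_i-t$. The last assertion holds for small $w$ because $P$ has a density. ■

We call such a class a *clock lasting until $N$*.

**Lemma 3** *Let $m$ be centered, let $\mathcal D$ be a class, and let $\mathcal A$ be a class with values in $[0,h]$. For any $N$ and $\zeta>0$ there is a contrast $g$ such that*

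*(i) $m+g$ is centered, $-\zeta\le g\le h+\zeta$, and $|[g]_\infty|\le\zeta$;*

*(ii) with probability at least $1-\zeta$, for every $n\le N$,*

$$[g]_n\le[\mathcal A]_n+\zeta\ \text{ on }\mathbb G,\qquad \sup\big([\mathcal D]_n+[g]_n\big)\ge\sup\big([\mathcal D]_n+[\mathcal A]_n\big)-\zeta.$$

**Proof.** The class $\mathcal A$ is separable for locally uniform convergence. So there are $a_1,\dots,a_J\in\mathcal A$, with $J\ge2$, such that with probability at least $1-\zeta/2$ each $n\le N$ admits $j$ and $t$ with

$$[\mathcal D]_n(t)+[a_j]_n(t)\ge\sup\big([\mathcal D]_n+[\mathcal A]_n\big)-\zeta/4.\tag{2}$$

Choose $\rho\in(0,1/4)$ so that $m$ and all members of $\mathcal A$ and $\mathcal D$ vary by at most $\zeta/8$ over distance $\rho$.

*Disjoint sets that each accommodate any sample.* We claim there are disjoint closed sets $S_1,\dots,S_J\subset\mathbb T$, each containing a translate of every set of $N$ points. Divide $\mathbb T$ into $Q$ equal closed arcs, and color them independently and uniformly with $J$ colors. Let $S_j$ be the union of the arcs that, along with both neighbors, have color $j$. These sets are closed and disjoint.

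Any $N$ arcs and their neighbors form a collection of at most $3N$ arcs. Among its rotations by multiples of $1/Q$, one can greedily select at least $Q/(9N^2)$ with no arc in common. The probability that none of them is entirely of color $j$ is at most $\exp\{-J^{-3N}Q/(9N^2)\}$. There are at most $JQ^N$ choices of color and arcs, so the claim follows for large $Q$.

*Storing the index $j$.* Let $3w$ be the least distance between two of the sets. Take continuous $\psi_j:\mathbb T\to[0,1]$, equal to $1$ within $w/2$ of $S_j$ and to $0$ at distance $w$ or more. Fix an integer $B\ge2$ with $1/(B-1)\le\min(w/2,\rho)$. Write $\bar x\in\mathbb T$ for the first coordinate of $x$ modulo $1$. For a large integer $L$, set

$$\chi_j(x)=\min_{1\le l\le L}\psi_j(B^l\bar x),\qquad g_0=\max_{j\le J}a_j\chi_j.$$

This function has three properties.

First, for any $t$ and $j$ there is $t'$ within $\rho$ of $t$ such that

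$$[g_0]_n(t')\ge[a_j]_n(t')\qquad(n\le N).\tag{3}$$

Indeed, for $l=1,\dots,L$ in turn, move the first coordinate of $t$ by less than $B^{-l}$ so that all the points $B^l(\bar X_i-\bar t)$, $i\le N$, fall in $S_j$. Subsequent moves displace these points by at most $1/(B-1)\le w/2$. At the final position $t'$, every $\chi_j(X_i-t')$ equals $1$.

Second, for large $L$, with probability at least $1-\zeta/2$,

$$[g_0]_n\le[\mathcal A]_n\ \text{ on }\mathbb G\qquad(n\le N).\tag{4}$$

Almost every orbit of $y\mapsto By$ is dense in $\mathbb T$, and $\bar X_i-\bar X_{i'}$ has a density for $i\ne i'$. So, with the stated probability, every pair $i,i'\le N$ has $|B^l(\bar X_i-\bar X_{i'})|<w$ for some $l\le L$. On this event, $\chi_j(X_i-t)>0$ and $\chi_{j'}(X_{i'}-t)>0$ imply $\operatorname{dist}(S_j,S_{j'})<3w$, and hence $j=j'$. Thus at each $t$ at most one index is in use across the whole sample. Since $a_j\ge0$, (4) follows.

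Third, $\sup_t[g_0]_\infty(t)\to0$ as $L\to\infty$. A dense orbit eventually enters an open set on which $\psi_j$ vanishes, so the set of $\bar x$ with $\chi_j(x)>0$ has Lebesgue measure tending to zero. The probabilities of its translates then tend to zero uniformly.

*Recentering.* Since $m$ is centered, for large $L$ we have $0\le[g_0]_\infty\le\zeta/2$, and $[m+g_0]_\infty$ attains its maximum at a point $c$ with $|c|\le\rho$. Take $\lambda>0$ with $\lambda\|m\|\le\zeta/8$, and define $g$ by

$$(m+g)(x)=(m+g_0)(x-c)+\lambda m(x).$$

Then $[m+g]_\infty(t)=[m+g_0]_\infty(t+c)+\lambda[m]_\infty(t)$, so $m+g$ is centered. Also $\|g-g_0(\cdot-c)\|\le\zeta/4$. This gives (i), and with (4) it gives the first inequality of (ii).

For the second inequality, take $j$ and $t$ from (2), take $t'$ from (3), and evaluate $[\mathcal D]_n+[g]_n$ at $t'-c$. The value is at least the left side of (2) minus $5\zeta/8$. ■

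The remaining difficulty is that the function $g$ of Lemma 3 stops working when $n>N$, and then merely adds noise. We therefore hide only a tenth of the auxiliary class at each stage. The resulting $g$ is small enough that new auxiliary functions, smaller than the old ones, can cancel it exactly. Clocks make the new functions take over before $g$ fails.

**Proof of Theorem 1.** Let $r_k=(\epsilon/10)(0.95)^k$. Starting from $m_0$ and $\mathcal R_0=\{0\}$, we construct centered contrasts $m_k$ and classes $\mathcal R_k$ with

$$0\in\mathcal R_k,\qquad\|\mathcal R_k\|\le r_k,\qquad\sup_t[\mathcal R_k]_\infty(t)<0.1\,r_k,\tag{5}$$

together with integers $n_0<N_0<n_1<N_1<\cdots$. Put

$$F_{k,n}=[m_k]_n+[\mathcal R_k]_n,\qquad \beta_{k,n}=\Pr(\operatorname{gap}F_{k,n}=0).$$

In Steps 1–5, $k$ is fixed, $r=r_k$, and $\mathcal R=\mathcal R_k$.

*Step 1: a class close to $m_k$ that works for large $n$.* Choose $\eta,\tau>0$ so small that every member of

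$$\mathcal G=\{m_k(\cdot-u):|u|\le\eta\}+\tau\mathcal S$$

is uniformly within $0.001r$ of $m_k$. We have

$$[\mathcal G]_n(t)=\max_{|u|\le\eta}[m_k]_n(t+u)+\tau[\mathcal S]_n(t).$$

With probability $1-o(q_n)$, both $T_n$ and a maximizer of $[m_k]_n$ lie within $\eta/2$ of $0$. The first term is then maximal at $T_n$, and Lemma 1 applies to the second. So we can choose $n_k$, larger than all earlier thresholds, with

$$\Pr(\operatorname{gap}[\mathcal G]_n=0)\le2^{-k}q_n\qquad(n>n_k).\tag{6}$$

*Step 2: the class to be hidden.* Let $\mathcal C$ be a clock lasting until $n_k$, and put

$$\mathcal A=0.1(\mathcal R+r)+0.2r\,\mathcal C,\qquad\mathcal D=m_k+0.9\,\mathcal R.$$

The members of $\mathcal A$ have values in $[0,0.4r]$, and $\sup[\mathcal A]_\infty<0.111r$. By (1) and (5), we can choose $N_k>n_k$ so that $\mathbb E\sup[\mathcal A]_{N_k}\le0.111r$ and

$$\Pr(\sup[\mathcal R]_n>0.1r)\le2^{-k}q_n,\qquad e^{-n/2000}\le2^{-k}q_n\qquad(n>N_k).\tag{7}$$

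Next choose $0<\zeta_k\le0.0005r$, with $\zeta_k\le\zeta_{k-1}/2$ if $k\ge1$, so small that

$$\Pr(0<\operatorname{gap}F_{k,n}\le4\zeta_k)+2\zeta_k\le2^{-k}q_n\qquad(n\le N_k).\tag{8}$$

Apply Lemma 3 to $m_k,\mathcal D,\mathcal A,N_k,\zeta_k$ to obtain $g$, and set $m_{k+1}=m_k+g$.

*Step 3: bounding $g$ after it stops working.* Lemma 3 gives

$$\mathbb E\sup[g]_{N_k}\le0.111r+\zeta_k+0.4r\zeta_k\le0.112r.$$

For $n>N_k$, the criterion $[g]_n$ is the average of the criteria of all subsamples of size $N_k$. Hence $\mathbb E\sup[g]_n\le0.112r$ too. Changing one observation changes $\sup[g]_n$ by at most $r/(2n)$, so the bounded differences inequality gives

$$\Pr(\sup[g]_n>0.12r)\le e^{-n/2000}.$$

Since $[g]_\infty\le0.0005r$, (1) also provides $N'$ such that $\Pr(\sup[g]_n>0.001r)\le2^{-k}q_n$ for $n>N'$. Let $\mathcal C'$ be a clock lasting until $N'$. The two bounds together give

$$\Pr\big(\sup[g]_n>0.12r[\mathcal C']_n+0.001r\big)\le2^{-k}q_n\qquad(n>N_k).\tag{9}$$

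*Step 4: the next class.* Put

$$\mathcal B=\mathcal G+0.12r\,\mathcal C'+0.092r,\qquad\mathcal R_{k+1}=(0.9\,\mathcal R)\cup(\mathcal B-m_{k+1}).$$

Then (5) holds at stage $k+1$, because

$$\|\mathcal B-m_{k+1}\|\le(0.001+0.12+0.092+0.401)r<0.95r,$$

$$[\mathcal B-m_{k+1}]_\infty\le(0.001+0.00012+0.092+0.0005)r<0.095r.$$

Moreover $F_{k+1,n}=\max(U_n,V_n)$, where

$$U_n=[\mathcal D]_n+[g]_n,\qquad V_n=[\mathcal B]_n.$$

Since a clock is constant in $t$, $V_n$ has the same gap as $[\mathcal G]_n$.

*Step 5: three ranges of sample sizes.* Let $n>N_k$. Outside the events in (7) and (9),

$$U_n\le[m_k]_n+0.091r+0.12r[\mathcal C']_n\le V_n.$$

Together with (6), this yields

$$\beta_{k+1,n}\le3\cdot2^{-k}q_n\qquad(n>N_k).\tag{10}$$

Now let $n\le N_k$. The function

$$W_n=[\mathcal D]_n+[\mathcal A]_n=F_{k,n}+0.1r+0.2r[\mathcal C]_n$$

has the same gap as $F_{k,n}$. By Lemma 3, outside an event of probability at most $\zeta_k$,

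$$U_n\le W_n+\zeta_k,\qquad\sup U_n\ge\sup W_n-\zeta_k,\tag{11}$$

and so $\operatorname{gap}U_n\ge\operatorname{gap}F_{k,n}-2\zeta_k$. The maximum of two functions with positive gap has positive gap. Thus (6) and (8) give

$$\beta_{k+1,n}\le\beta_{k,n}+2\cdot2^{-k}q_n\qquad(n_k<n\le N_k).\tag{12}$$

Finally, if $n\le n_k$, then $[\mathcal C]_n=1$. Since $0\in\mathcal R$,

$$V_n\le[m_k]_n+0.213r\le F_{k,n}+0.3r=W_n.$$

So (11) remains true with $F_{k+1,n}$ in place of $U_n$, and

$$\Pr\big(\operatorname{gap}F_{k+1,n}<\operatorname{gap}F_{k,n}-2\zeta_k\big)\le\zeta_k\qquad(n\le n_k).\tag{13}$$

*Step 6: the limit.* Since $\|m_{k+1}-m_k\|\le r_k/2$ and $\sum_kr_k/2=\epsilon$, the $m_k$ converge uniformly to a contrast $m$ with $\|m-m_0\|\le\epsilon$. Since $\|\mathcal R_k\|\to0$, $F_{k,n}\to[m]_n$ uniformly.

Fix a large $n$, and let $k\ge1$ satisfy $n_k<n\le n_{k+1}$. As $n>N_{k-1}$, (10) gives $\beta_{k,n}\le6\cdot2^{-k}q_n$. Then (10) or (12) gives $\beta_{k+1,n}\le8\cdot2^{-k}q_n$.

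At every later stage (13) applies. Those stages together reduce the gap by at most $4\zeta_{k+1}$, outside an event of probability at most $2\zeta_{k+1}$. By (8) at stage $k+1$,

$$\Pr(\operatorname{gap}[m]_n=0)\le9\cdot2^{-k}q_n.$$

Since $k\to\infty$ with $n$, this is $o(q_n)$. ■

We now apply the theorem to Bayes estimators on the circle. Let $\Pi_n$ be the posterior under the uniform prior. When $\mu$ is drawn from that prior, every estimator $\tilde T_n$ satisfies

$$\mathbb E\,\Pi_n\{t:|t-\tilde T_n|>\eta\}=\Pr(|\mu-\tilde T_n|>\eta).\tag{14}$$

For $s\ge1$, let $T_n$ minimize $t\mapsto\int|t-u|^s\,d\Pi_n(u)$. Break ties by taking the first minimizer counterclockwise from the sample mean direction. Then $T_n$ is symmetric and equivariant. Being a Bayes rule with constant risk, it is minimax, and we write $R_n=\mathbb E|T_n-\mu|^s$ for the minimax risk.

**Corollary 1** *For every identifiable location family with a density on the circle, and every $s\ge1$, there is one contrast whose M-estimator $\hat\mu_n$, with ties broken in any measurable way, satisfies*

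$$\frac{|\hat\mu_n-T_n|}{|T_n-\mu|}\xrightarrow{P}0,\qquad\frac{\mathbb E|\hat\mu_n-\mu|^s}{R_n}\to1,$$

*uniformly in $\mu$. The contrast can be taken arbitrarily close, uniformly, to any centered contrast.*

**Proof.** We check the hypotheses of Theorem 1 with $q_n=R_n$. Comparing the parameter values $0$ and $a$ gives

$$R_n\ge\frac12\Big(\frac{|a|}2\Big)^s\Big(\int\min\{f(x),f(x-a)\}\,dx\Big)^n.$$

The integral tends to $1$ as $a\to0$. Hence $R_n>0$ and $n^{-1}\log R_n\to0$.

Let $\tilde T_n$ be an M-estimator for a centered contrast. By (1), (14), and Markov's inequality, outside an exponentially small event we have

$$|\tilde T_n-\mu|\le\eta,\qquad\Pi_n\{t:|t-\tilde T_n|>\eta\}\le\eta^s.$$

The posterior $L^s$ distance from $\tilde T_n$ is then at most $2\eta$, and so is that from $T_n$. Therefore $|T_n-\mu|\le5\eta$. By equivariance, $\Pr(|T_n-\mu|>5\eta)$ is exponentially small under each fixed $\mu$ as well.

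The posterior has no atoms, so $\Pr(T_n=\mu)=0$. Choose $0<\epsilon_n\le R_n^{1/s}/n$ with $\Pr(|T_n-\mu|\le n\epsilon_n)\le1/n$. Theorem 1 gives the first limit. It also gives

$$\mathbb E|\hat\mu_n-T_n|^s\le\epsilon_n^s+o(R_n)=o(R_n),$$

and the second limit follows by Minkowski's inequality. ■

With $s=1$, the M-estimator attains every rate at which the posterior concentrates. Indeed, if $\Pi_n$ puts mass at least $3/4$ within $\delta$ of $\mu$, the triangle inequality gives $|T_n-\mu|\le3\delta$.

For $f_\alpha$ and $s=2$, the minimax risk has the classical order $n^{-2p}$ (Ibragimov and Has'minskii, 1981, Chapters I and VI). Corollary 1 shows that this risk is attained asymptotically, constant included, by maximizing a quasi-likelihood whose working density is uniformly as close as we please to a von Mises density.

## 4 What Is Lost by Smoothing

The contrasts just constructed are continuous, but no further regularity is guaranteed. Some roughness is necessary. In the examples $f_\alpha$, a Lipschitz contrast already forfeits at least half of the exponent.

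**Proposition 1** *Let $f=f_\alpha$, let $m$ be a nonconstant Lipschitz contrast, and let $0<\delta_n=o(n^{-p/2})$. The probability that $[m]_n$ has a maximizer within $\delta_n$ of $\mu$ tends to zero.*

**Proof.** Let $\psi$ be a bounded version of $m'$, and put $Z(u)=\sum_{i\le n}\psi(X_i-u)$. Since $\|f(\cdot+u)-f\|_{L^1}=O(|u|^{1-\alpha})$, we have, uniformly for $|u|\le2\delta_n$,

$$\mathbb E|Z(u)-Z(0)|\le\sqrt n\,\|\psi(\cdot-u)-\psi\|_{L^2(P)}+O(n|u|^{1-\alpha})=o(\sqrt n).$$

Integrating in $u$ gives, uniformly for $|t|\le2\delta_n$,

$$n[m]_n(t)=n[m]_n(0)-tZ(0)+o_P(\sqrt n\,\delta_n).$$

If a maximizer lies within $\delta_n$ of $0$, comparing it with the two points at distance $\delta_n$ from it forces $|Z(0)|\le o_P(\sqrt n)$. But $\psi$ has integral zero and is not almost everywhere zero, so $\psi(X_1)$ has positive variance. The central limit theorem finishes the proof. ■

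In other families the loss is far greater, and no modulus of continuity avoids it. By a *modulus* we mean a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$.

**Theorem 2** *Let $\omega$ be a modulus, let $\rho_n>0$ satisfy $\omega(\rho_n)\le n^{-2}$, and let $\delta_n$ be any positive numbers. There is an identifiable circular location family, with a density, such that:*

*(a) $\Pi_n\{t:|t-\mu|\le\delta_n\}\to1$ in probability, uniformly in $\mu$.*

*(b) For each nonconstant Hölder contrast, of any positive exponent, there are infinitely many $n$ for which, with probability at least $1/3$, no maximizer lies within $n^{-1/2}/\log n$ of $\mu$.*

*(c) For each nonconstant contrast with modulus of continuity $O(\omega)$, the conclusion of (b) holds with radius $\rho_n$.*

Taking $\delta_n=o(\rho_n)$ shows that no single modulus suffices in Corollary 1 with $s=1$, even to match the Bayes rate.

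**Proof.** *Construction.* We take

$$f=\tfrac12+\sum_{k\ge1}2^{-k-1}f_k,$$

with densities $f_k$ chosen in turn. Let $\tilde f_k$ be obtained from $f$ by replacing each $f_j$, $j>k$, by the uniform density. Put $\bar\omega(x)=\omega(x)+1/\log(e/x)$, so that the contrasts in both (b) and (c) have modulus $O(\bar\omega)$. Start with $M_1=D_0=2$.

Given $M_k$, divide the circle into $M_k$ equal cells. Choose an interior point $y_a$ of each cell so that the differences $y_a-y_b$, $a\ne b$, are all distinct. Let $f_k$ be smooth and put mass $1/M_k$ within $w_k$ of each $y_a$, inside its cell. Here $w_k>0$ is so small that these differences and $0$ are more than $4w_k$ apart, and

$$2w_k\le\min_{n<4^{k+1}}\delta_n,\qquad4w_kD_{k-1}M_k^2\le32^{-k}.$$

Let $D_k\ge k+1$ bound both $\tilde f_k$ and $|\tilde f_k''|$. Choose $0<h_k\le\exp(-e^{D_k})$ with $\bar\omega(h_k)\le D_k^{-3}$. Finally, choose $M_{k+1}$ so large that

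$$2M_k^2/M_{k+1}\le32^{-k},\qquad\bar\omega(1/M_{k+1})\le e^{-1/h_k}.$$

*Proof of (a).* Let $4^k\le n<4^{k+1}$, and use the points $y_a$ of level $k$. Look for a pair of observations with $X_i-X_j$ within $2w_k$ of some $y_a-y_b$, $a\ne b$. Set $\tilde T_n=X_i-y_a$ for the first such match, and $\tilde T_n=0$ if there is none.

With probability tending to one, two observations come from different bumps of $f_k$, so a match exists. Any match between two observations from $f_k$ gives $|\tilde T_n-\mu|\le w_k$. The other components together give an arc of length $4w_k$ mass at most $4w_kD_{k-1}+2/M_{k+1}$. So the probability of any match involving them is $O(n^2 32^{-k})\to0$.

Thus $\Pr(|\tilde T_n-\mu|>w_k)\to0$ uniformly in $\mu$, which in particular implies identifiability. Assertion (a) follows from (14) and the equivariance of the posterior.

*A bound common to (b) and (c).* Fix the contrast $m$. Constants may depend on $m$, and limits are as $k\to\infty$. Let

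$$v(u)=\|m(\cdot-u)-m\|_{L^2(dx)}.$$

Since $m$ has a nonzero Fourier coefficient at a nonzero frequency, $v(u)\ge c|u|$ for small $|u|$.

We will choose $u\le h_k$ no smaller than a fixed power of $h_k$, and set

$$n=\lceil(uD_k^2)^{-2}\rceil,\qquad\sigma=\sqrt n\,v(u)\ge cD_k^{-2}.$$

Each $f_j$ gives every cell of its level the same mass as the uniform law does. We can therefore couple the data to iid $\tilde X_i$ with density $\tilde f_k$ so that $|X_i-\tilde X_i|\le1/M_{k+1}$. Put

$$S(t)=\sum_{i\le n}\{m(\tilde X_i-t)-m(\tilde X_i)\}.$$

This differs from $n\{[m]_n(t)-[m]_n(0)\}$ by $O(ne^{-1/h_k})=o(\sigma)$, uniformly in $t$. Taylor expansion of $\tilde f_k$ gives, for some number $\Lambda_k$ and uniformly for $|t|\le u$,

$$\mathbb ES(t)=n\Lambda_kt+O(nD_ku^2)=n\Lambda_kt+o(\sigma).\tag{15}$$

Choose $u_*=\pm u$ with $\Lambda_ku_*\ge0$. The function $m(\cdot-u_*)-m$ has Lebesgue integral zero and $\tilde f_k\ge1/2$, so $\operatorname{Var}S(u_*)\ge\sigma^2/2$. Each summand is $O(\bar\omega(h_k))=o(\sigma)$. By the Lindeberg central limit theorem, for large $k$,

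$$\Pr\big(S(u_*)\ge\mathbb ES(u_*)+\sigma/10\big)\ge0.4.\tag{16}$$

*Proof of (c).* Take $u=h_k$. For $|t|\le\rho_n$,

$$n\big|[m]_n(t)-[m]_n(0)\big|=O(1/n)=o(\sigma).$$

On the event in (16), the criterion is therefore larger at $u_*$ than at any such $t$.

*Proof of (b).* Let $b\in(0,1]$ be a Hölder exponent of $m$, and let $u$ maximize $v(u)/u^{b/2}$ over $(0,h_k]$. The maximum exists because the ratio is continuous and tends to zero at $0$. Comparison with $h_k$ gives $Cu^{b/2}\ge ch_k$, so $u$ is no smaller than a fixed power of $h_k$, as required. By the choice of $u$,

$$v(t)\le(|t|/u)^{b/2}v(u)\qquad(|t|\le u).$$

Put $\lambda=D_k^{-2/b}$, and chain over the dyadic points of $[-\lambda u,\lambda u]$. At level $j$ there are $O(2^j)$ increments. Each has variance at most $D_k(2^{-j}\lambda)^b\sigma^2$ and has summands of size $O((2^{-j}u)^b)$. Bernstein's inequality and a union bound at each level give

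$$\mathbb E\sup_{|t|\le\lambda u}|S(t)-\mathbb ES(t)|\le C\sum_{j\ge0}\Big\{\sqrt{(j+1)D_k}\,(2^{-j}\lambda)^{b/2}\sigma+(j+1)(2^{-j}u)^b\Big\}.$$

The right side is $O(D_k^{-1/2}\sigma+h_k^b)=o(\sigma)$. Combine this with (15) and (16). For large $k$, with probability at least $1/3$, the criterion is larger at $u_*$ than anywhere within $\lambda u$ of $0$.

Finally, $\log n\ge e^{D_k}$ for large $k$, so

$$\lambda u\ge D_k^{-2-2/b}n^{-1/2}\ge n^{-1/2}/\log n.\qquad■$$

## 5 Conclusion

Nordman, Vardeman, and Bingham advised against smoothing singularities away, and Proposition 1 and Theorem 2 support that advice. But the loss does not come from maximizing instead of integrating, nor from using a bounded working density. In every identifiable circular location family, one positive continuous working density is asymptotically as good as Bayes. More broadly, Theorem 1 shows that any conclusion about rates or limit laws that sets M-estimators apart from other consistent, symmetric, equivariant estimators must assume more of the contrast than continuity.

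Theorem 1 is an existence result. Its contrast depends on the density and on the estimator being imitated, and we make no claim that it can be maximized in practice. Bayes methods keep the advantage of needing no such design.

Two questions remain open. We do not know whether a Hölder contrast can attain the exact minimax constant for $f_\alpha$. And Lemma 3 relies on the multiplication maps of the circle, so our argument does not cover the $3\times3$ rotation matrices that motivated Nordman et al.

## 6 References

Asplund, E. (1969). "Čebyšev Sets in Hilbert Space," *Transactions of the American Mathematical Society*, 144, 235–240.

Baraud, Y., Birgé, L., and Sart, M. (2017). "A New Method for Estimation and Model Selection: ρ-Estimation," *Inventiones Mathematicae*, 207, 425–517.

Cheng, R.C.H. and Amin, N.A.K. (1983). "Estimating Parameters in Continuous Univariate Distributions with a Shifted Origin," *Journal of the Royal Statistical Society, Series B*, 45, 394–403.

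Compton, S. and Valiant, G. (2025). "Attainability of Two-Point Testing Rates for Finite-Sample Location Estimation," arXiv:2502.05730.

Gupta, S., Lee, J.C.H., Price, E., and Valiant, P. (2022). "Finite-Sample Maximum Likelihood Estimation of Location," arXiv:2206.02348.

Haight, J.A. (1973). "Difference Covers Which Have Small k-Sums for Any k," *Mathematika*, 20, 109–118.

Hirano, K. and Porter, J.R. (2003). "Asymptotic Efficiency in Parametric Structural Models with Parameter-Dependent Support," *Econometrica*, 71, 1307–1338.

Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer-Verlag, New York.

Nordman, D.J., Vardeman, S.B., and Bingham, M.A. (2009). "Uniformly Hyper-Efficient Bayes Inference in a Class of Nonregular Problems," *The American Statistician*, 63, 234–238.

Sriperumbudur, B.K., Gretton, A., Fukumizu, K., Schölkopf, B., and Lanckriet, G.R.G. (2010). "Hilbert Space Embeddings and Metrics on Probability Measures," *Journal of Machine Learning Research*, 11, 1517–1561.

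Teicher, H. (1961). "Maximum Likelihood Characterization of Distributions," *The Annals of Mathematical Statistics*, 32, 1214–1222.
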